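# Multistage Investments With Affine Recourse: Elementary Proofs of the Cost and Risk Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Topcu, Calafiore and El Ghaoui bounded the optimal values of two single-asset investment problems with affine recourse by second order cone and semidefinite programs. Their analysis contains two extremal results for distributions with zero mean and identity covariance, proved through moment duality, the matrix cube theorem and the S-procedure. We prove their bounds without these tools. For the expected transaction cost, one differentiation improves the accuracy factor from $2/\pi$ to $\sqrt{2/\pi}$, the best constant valid in all dimensions. For the downside probability, an average over signs and a separating line in the plane give the exact semidefinite constraint. We also show that their intermediate trace formula holds exactly when the infimum of the quadratic function involved is nonzero. Their final bounds need no such restriction.**

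## I. Introduction

This paper concerns the multi-period trading model of [1], in which the position in a single asset depends affinely on past return innovations. The main conclusions of [1] are two propositions that enclose the optimal values of the model between those of tractable convex programs. The mathematical difficulty lies in two lemmas. The first measures the accuracy of a bound on the expected transaction cost. The second computes the largest probability that a quadratic function is negative, given two moments. We prove all four statements, correcting a boundary case in the second lemma, and we keep their numbering.

The only earlier proof of the first lemma that we know is the one in [1]. It dualizes a moment problem, relaxes the resulting robust matrix inequality, and dualizes again. It then applies the matrix cube theorem of Ben-Tal and Nemirovski [2], quoted there as Theorem 1. Gaussian averaging also underlies that theorem. Here we apply it directly to the cost, which reduces the lemma to the monotonicity of one scalar function.

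Two routes to results like the second lemma are known. The first, taken in [1] and by Zymler, Kuhn and Rustem [3], combines strong duality for moment problems with the S-procedure. The second is the constructive proof of Vandenberghe, Boyd and Comanor [4], which is the closest to ours and also covers several quadratic inequalities. It uses strong semidefinite duality and then builds a distribution from an optimal solution, locating atoms as roots of quadratic equations and fitting their weights to the moments.

We keep the idea in [4] of turning a matrix into a distribution. In our proof one formula gives the atoms and weights, and the moment conditions are immediate. No optimal solution or constraint qualification is needed, and the only duality is the separation of two convex sets in $\mathbf R^2$.

The individual devices are known. The average over signs comes from the proof of the S-lemma in [5]; see [6] for a related decomposition. Planar separation is familiar from the Neyman–Pearson lemma and from the classical proof of the S-lemma [7]. Using squared homogenizing coordinates as probabilities is standard in conic reformulations [8], [9]. Combined as below, these devices prove the whole probability bound with about the work usually spent on the S-lemma alone.

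## II. Problem setup

Write $x\sim(0,I)$ if the random vector $x$ has zero mean and identity covariance. For $x\in\mathbf R^n$ set
$$z\doteq[x^T\ 1]^T,\qquad e\doteq[0\ \cdots\ 0\ 1]^T\in\mathbf R^{n+1},\qquad J\doteq ee^T.$$
Then $x\sim(0,I)$ if and only if $\mathbf E\,zz^T=I$. For a symmetric matrix $B$, the matrix $B_+$ has the same eigenvectors, with the negative eigenvalues set to zero. Thus $B_+\succeq0$ and $B_+\succeq B$.

In the model of [1], the returns over $n$ periods are $y=\hat y+Yx$, where $Y$ is lower triangular and $x\sim(0,I)$. The initial position $u_0$ is given. The profit, risk and transaction cost of the positions $u=[u_1\ \cdots\ u_n]^T$ are
$$\mathcal P\doteq y^Tu,\qquad \mathcal R\doteq u^T\Sigma u,\qquad \mathcal C\doteq c\sum_{t=1}^n|u_t-g_tu_{t-1}|+c|g_nu_n|.$$
Here $\Sigma$ is the diagonal matrix of return variances, $c\ge0$, and $g_t=1+\hat y_t$.

A *policy* is a pair $(\hat u,U)$ with $U$ strictly lower triangular; it prescribes $u=\hat u+Ux$. Given $\epsilon\in(0,1)$ and an exposure limit $u_{\max}$, the two problems over policies are
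$$P_1:\quad J^*_{ar1}\doteq\sup_{\hat u,U}\ \mathbf E\{\mathcal P-\mathcal R-\mathcal C\}$$
and
$$\begin{aligned}P_2:\quad J^*_{ar2}\doteq\sup_{\hat u,U,\mu}\ \ &\mu-\mathbf E\,\mathcal C\\ \text{subject to: }\ &\|\hat u\|_\infty\le u_{\max},\quad \sup_{x\sim(0,I)}\mathbf{Prob}\{\mathcal P<\mu\}\le\epsilon.\end{aligned}$$
The expectations in the objectives refer to any fixed distribution with the stated moments. The constraint in $P_2$ ranges over all such distributions.

Section III treats the transaction cost, and Sections IV and V treat $P_1$ and $P_2$. Section VI gives examples and Section VII concludes. The two lemmas are proved in the Appendix.

## III. Transaction cost under affine recourse

Let $U_t^T$ be row $t$ of $U$, with $U_0=0$ and $\hat u_0=u_0$. Then $\mathcal C=\|Ax+b\|_1$, where the rows $a_t^T$ of $A$ and the entries of $b$ are
$$a_t=c(U_t-g_tU_{t-1}),\qquad b_t=c(\hat u_t-g_t\hat u_{t-1}),\qquad t=1,\dots,n,$$
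together with $a_{n+1}=cg_nU_n$ and $b_{n+1}=cg_n\hat u_n$.

### A. Lower and upper bounds

Apply $|\mathbf EX|\le\mathbf E|X|\le(\mathbf EX^2)^{1/2}$ to each $X=a_t^Tx+b_t$ and sum. This gives
$$\mathcal C_{lb}\doteq\|b\|_1\ \le\ \mathbf E\,\mathcal C\ \le\ \sum_{t=1}^{n+1}\|(a_t,b_t)\|_2\doteq\mathcal C_{ub}.\tag{1}$$

### B. Accuracy of the upper bound

Since $\sqrt{2/\pi}>2/\pi$, the next statement implies Lemma 1 of [1].

*Lemma 1:* Let $A\in\mathbf R^{k\times m}$ have rows $a_i^T$, let $b\in\mathbf R^k$, and set
$$\psi\doteq\sup_{x\sim(0,I)}\mathbf E\|Ax+b\|_1,\qquad\overline\psi\doteq\sum_{i=1}^k\|(a_i,b_i)\|_2.$$
Then
$$\sqrt{2/\pi}\ \overline\psi\ \le\ \psi\ \le\ \overline\psi.\tag{2}$$
More precisely, $\mathbf E\|Ax+b\|_1\ge\sqrt{2/\pi}\,\overline\psi$ when $x$ is standard Gaussian. ◁

## IV. Computable bounds for the penalized problem

Expanding the products and using the moments of $x$, we find
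$$\mathbf E\{\mathcal P-\mathcal R\}=\hat y^T\hat u+\mathbf{Tr}\,Y^TU-\mathbf{Tr}\,(\hat u\hat u^T+UU^T)\Sigma\doteq F(\hat u,U).$$
Subtracting (1) and taking suprema over policies proves the first proposition.

*Proposition 1:* We have $J^*_{lb1}\le J^*_{ar1}\le J^*_{ub1}$, where
$$J^*_{lb1}\doteq\sup_{\hat u,U}\,(F-\mathcal C_{ub}),\qquad J^*_{ub1}\doteq\sup_{\hat u,U}\,(F-\mathcal C_{lb}).$$
◁

The function $F$ is a concave quadratic, and $a_t,b_t$ are affine in the policy. With slack variables, these two problems are the second order cone program and the convex quadratic program of [1].

## V. Computable bounds under the downside risk constraint

*Lemma 2:* Let $Q\in\mathbf R^{(n+1)\times(n+1)}$ be symmetric, with $n\ge1$, and set
$$q(x)\doteq z^TQz,\qquad\kappa(Q)\doteq\sup_{x\sim(0,I)}\mathbf{Prob}\{q(x)<0\}.$$

1) For $\epsilon\in[0,1)$, we have $\kappa(Q)\le\epsilon$ if and only if there exist a scalar $\lambda$ and a symmetric $M$ with
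$$\lambda\ge0,\qquad M\succeq0,\qquad M\succeq\lambda J-Q,\qquad\mathbf{Tr}\,M\le\lambda\epsilon.\tag{3}$$

2) The formula
$$\kappa(Q)=\min_{\tau\ge0}\mathbf{Tr}\,(J-\tau Q)_+\tag{4}$$
holds, with the minimum attained, if and only if $\inf_xq(x)\ne0$. The value $-\infty$ is allowed. In the remaining case, $\kappa(Q)=0$. ◁

The profit of a policy is $\mathcal P=z^TGz$, where $G=G(\hat u,U)$ is the symmetric part of $[Y\ \hat y]^T[U\ \hat u]$. Apply part 1 to $Q=G-\mu J$. A policy and a level $\mu$ are then feasible for $P_2$ exactly when some $\lambda\ge0$ and $M\succeq0$ satisfy
$$\|\hat u\|_\infty\le u_{\max},\qquad\mathbf{Tr}\,M\le\lambda\epsilon,\qquad M\succeq(\lambda+\mu)J-G(\hat u,U).\tag{5}$$
Using (1) on this feasible set proves the second proposition.

*Proposition 2:* We have $J^*_{lb2}\le J^*_{ar2}\le J^*_{ub2}$, where
$$J^*_{lb2}\doteq\sup\,(\mu-\mathcal C_{ub}),\qquad J^*_{ub2}\doteq\sup\,(\mu-\mathcal C_{lb}).$$
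Both suprema are over policies, $\mu\in\mathbf R$, $\lambda\ge0$ and $M\succeq0$ satisfying (5). ◁

Since $G$ is linear in the policy, slack variables turn these into the semidefinite programs (15) and (14) of [1], respectively.

*Remark 1:* Formula (4) is stated in [1] for every symmetric $Q$, but the restriction above is necessary. For $q(x)=x_1^2$, or for $Q=0$, we have $\kappa(Q)=0$, while the trace in (4) equals $1$ for every $\tau$. The case $Q=0$ occurs in $P_2$ for the zero policy with $\mu=0$. Proposition 2 is nevertheless correct as printed in [1], because its programs allow $\lambda=0$.

## VI. Examples

*1) Chebyshev's inequality.* Let $n=1$ and $q(x)=r^2-x^2$ with $r>1$. Then $J-\tau Q=\mathbf{diag}(\tau,1-\tau r^2)$, so (4) gives $\kappa(Q)=1/r^2$. For $0<p<1/r^2$, apply the construction in the Appendix to $Z=\mathbf{diag}(1,p)$. It produces the familiar distribution with mass $p/2$ at each of $\pm1/\sqrt p$ and mass $1-p$ at zero.

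*2) Optimality of the constant in (2).* We use the standard Gaussian example for the little Grothendieck inequality; see [10]. Fix $m$, and let $\xi_1,\xi_2,\dots$ be independent standard Gaussian vectors in $\mathbf R^m$. Let $A_k$ have rows $\xi_1^T/k,\dots,\xi_k^T/k$, take $b=0$, and write $\psi_k,\overline\psi_k$ for the quantities in Lemma 1. By the strong law of large numbers, we can fix a realization for which
$$\overline\psi_k\to\gamma_m\doteq\mathbf E\|\xi_1\|_2,\qquad\|A_kv\|_1\to\sqrt{2/\pi}$$
for all $v$ in a countable dense subset of the unit sphere.

The function $v\mapsto\|A_kv\|_1$ has Lipschitz constant at most $\overline\psi_k$. These constants are bounded, so the convergence is uniform on the sphere. Every $x\sim(0,I)$ has $\mathbf E\|x\|_2\le\sqrt m$, and hence
$$\limsup_{k\to\infty}\ \psi_k/\overline\psi_k\le\sqrt{2/\pi}\,\sqrt m/\gamma_m.$$
Finally, $\liminf_{m\to\infty}\gamma_m/\sqrt m\ge1$ by the strong law and Fatou's lemma. So no constant larger than $\sqrt{2/\pi}$ works in (2) for all $k$ and $m$.

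## VII. Conclusions

Both propositions of [1] follow, under their original assumptions, from elementary arguments. The accuracy of the cost bound is a one-dimensional Gaussian inequality, which also yields the best dimension-free constant. Exactness of the risk constraint follows from the spectral theorem and separation in the plane. That proof also covers the degenerate quadratics for which the trace formula fails.

## Appendix

**Proof of Lemma 1.** The upper bound follows from $\mathbf E|X|\le(\mathbf EX^2)^{1/2}$, as in (1).

For the lower bound, take $x$ standard Gaussian. Let $\xi$ be a standard Gaussian scalar, with density $\phi$. By symmetry, $|a_i^Tx+b_i|$ has the distribution of $\|(a_i,b_i)\|_2\,|\xi\cos\theta+\sin\theta|$ for some $\theta\in[0,\pi/2]$. It therefore suffices to show that the continuous function
$$f(\theta)\doteq\mathbf E|\xi\cos\theta+\sin\theta|$$
is at least $f(0)=\sqrt{2/\pi}$ on this interval.

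The integrand is Lipschitz in $\theta$ with constant $|\xi|+1$, and at each $\theta$ it is almost surely differentiable. We may thus differentiate under the expectation. For $0<\theta<\pi/2$ put $h=\tan\theta$. Since $\mathbf E\,\mathrm{sign}(\xi+h)=\int_{-h}^h\phi$ and $\mathbf E\{\xi\,\mathrm{sign}(\xi+h)\}=2\phi(h)$,
$$f'(\theta)=\mathbf E\{(\cos\theta-\xi\sin\theta)\,\mathrm{sign}(\xi+h)\}=\cos\theta\int_{-h}^h\big(\phi(v)-\phi(h)\big)\,dv\ \ge\ 0.$$
□

**Proof of Lemma 2, part 1.** Suppose that $\lambda\ge0$, $M\succeq0$ and $M\succeq\lambda J-Q$. Then $z^TMz$ is nonnegative everywhere and is at least $\lambda$ where $q(x)<0$. Taking expectations gives
$$\lambda\,\kappa(Q)\le\mathbf{Tr}\,M.\tag{6}$$
So (3) implies $\kappa(Q)\le\epsilon$ when $\lambda>0$. When $\lambda=0$, it forces $M=0$ and $Q\succeq0$, so $\kappa(Q)=0$. The converse has three steps.

*Step 1: a decomposition of the identity gives a distribution.* We claim that, for any finite family of vectors with $\sum_iw_iw_i^T=I$,
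$$\kappa(Q)\ \ge\sum_{i:\ w_i^TQw_i<0}(e^Tw_i)^2.\tag{7}$$
Discard zero vectors, and suppose first that no $e^Tw_i$ vanishes. Let
$$z=\frac{w_i}{e^Tw_i}\quad\text{with probability }(e^Tw_i)^2.$$
The probabilities sum to $e^Te=1$, the last coordinate of $z$ is $1$, and $\mathbf E\,zz^T=\sum_iw_iw_i^T=I$. At the $i$-th atom, $z^TQz$ has the sign of $w_i^TQw_i$. This gives (7).

In general, the unit vectors outside the finitely many hyperplanes $w_i^\perp$ are dense in the sphere. Hence there are rotations $R\to I$ with $e^TRw_i\ne0$ for all $i$. Apply the first case to the vectors $Rw_i$ and pass to the limit, noting that the strict inequalities $w_i^TQw_i<0$ persist for $R$ near $I$.

*Step 2: averaging over signs.* We claim that
$$0\preceq Z\preceq I\ \text{ and }\ \mathbf{Tr}\,ZQ<0\quad\Longrightarrow\quad\mathbf{Tr}\,ZJ\le\kappa(Q).\tag{8}$$
Choose an orthogonal $O$ that diagonalizes $Z^{1/2}QZ^{1/2}$, and put $V=Z^{1/2}O$. Then $VV^T=Z$ and $V^TQV$ is diagonal. The vectors $w_s=2^{-(n+1)/2}Vs$, for $s\in\{-1,1\}^{n+1}$, therefore satisfy
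$$\sum_sw_sw_s^T=Z,\qquad w_s^TQw_s=2^{-(n+1)}\,\mathbf{Tr}\,ZQ<0\quad\text{for every }s.$$
Append the columns of $(I-Z)^{1/2}$ to this family and apply (7). This gives $\kappa(Q)\ge\sum_s(e^Tw_s)^2=\mathbf{Tr}\,ZJ$.

*Step 3: separation in the plane.* Assume $\kappa(Q)\le\epsilon$. By (8), the convex set
$$\{(\mathbf{Tr}\,ZQ,\ \mathbf{Tr}\,ZJ):\ 0\preceq Z\preceq I\}\subset\mathbf R^2$$
is disjoint from the quadrant $\{(v,p):v<0,\ p>\epsilon\}$. So there is $(\alpha,\beta)\ne(0,0)$ such that
$$\mathbf{Tr}\,Z(\beta J-\alpha Q)\le\beta p-\alpha v\qquad\text{whenever }0\preceq Z\preceq I,\ v<0,\ p>\epsilon.$$
The right side is bounded below on the quadrant, so $\alpha,\beta\ge0$. Letting $(v,p)\to(0,\epsilon)$ replaces it by $\beta\epsilon$. If $\alpha=0$, then $Z=I$ gives $0<\beta\le\beta\epsilon$, contrary to $\epsilon<1$.

Divide by $\alpha$ and put $\lambda=\beta/\alpha$. Take for $Z$ the orthogonal projector onto the span of the eigenvectors of $\lambda J-Q$ with positive eigenvalue. We obtain
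$$\mathbf{Tr}\,(\lambda J-Q)_+\le\lambda\epsilon,\tag{9}$$
so (3) holds with $M=(\lambda J-Q)_+$. □

**Proof of Lemma 2, part 2.** Write $T(\tau)=\mathbf{Tr}\,(J-\tau Q)_+$. For $\tau>0$, inequality (6) with $\lambda=1/\tau$ and $M=(\lambda J-Q)_+$ gives $\kappa(Q)\le T(\tau)$. This also holds at $\tau=0$, where $T(0)=1$. It remains to decide when some $\tau$ gives equality.

Suppose $\inf q<0$. If $\kappa(Q)=1$, take $\tau=0$. Otherwise use (9) with $\epsilon=\kappa(Q)$. Since $Q\not\succeq0$, we have $\lambda>0$, and $\tau=1/\lambda$ gives equality.

Suppose $\inf q\ge0$, so that $\kappa(Q)=0$. Now $T(\tau)=0$ means $\tau Q\succeq J$. The multiples of the vectors $[x^T\ 1]^T$ are dense in $\mathbf R^{n+1}$, so this is equivalent to $\tau q(x)\ge1$ for all $x$. Such a $\tau$ exists exactly when $\inf q>0$. □
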